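# A Short Proof of the Oracle Inequality for Finite Dimensional Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the oracle inequality of Zwald and Blanchard for penalized hinge loss minimization over finite dimensional spaces. It rests on a symmetrization of products of linear factors, in which introducing a ghost sample and averaging over exchanges are both exact. This is applied to the threshold classifiers whose average is the clipped estimator.

The proof is self-contained. It needs no Talagrand inequality, Rademacher average, chaining, covering number or fixed point. It also gives a slightly stronger statement, with penalty constant 12 and no remainder term.

## 1 Introduction.

### 1.1 The classification framework.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with law $P$ on $\mathcal Z=\mathcal X\times\{-1,+1\}$. As in [1], we take $n\ge3$. We write $P\psi$ for the integral of $\psi$ and $P_n\psi=\frac1n\sum_i\psi(Z_i)$. If $\psi$ depends on the sample, $P\psi$ is computed with the sample held fixed.

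Put $\operatorname{sign}(u)=1$ for $u>0$ and $\operatorname{sign}(u)=-1$ otherwise. With $\eta(x)=\mathbb P[Y=1\mid X=x]$, the Bayes classifier is $f^*=\operatorname{sign}(2\eta-1)$. The *excess hinge loss* of a real function $f$ and its mean are

$$\ell_f(x,y)=(1-yf(x))_+-(1-yf^*(x))_+\,,\qquad L_h(f,f^*)=P\ell_f\,.$$

### 1.2 Dimension selection and its analysis.

Zwald and Blanchard [1] minimize the empirical hinge loss over a sequence of linear spaces, and choose among these with a penalty proportional to the dimension. Their main theorem states that, under a noise margin condition, this choice performs almost as well as the best one. Their proof goes through the theory of local Rademacher complexities [2]. Our purpose is to show that a suitable form of the double sample argument of Vapnik and Chervonenkis [3] is enough.

Section 2 states the result. Section 3 compares the proof with the original one and with the routes offered by later work, and section 4 concludes. The whole proof is in appendix A. Appendix B, which is not needed for the main result, treats general Lipschitz losses.

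## 2 The oracle inequality.

### 2.1 The estimator.

For each $D\ge1$, let $S_D\subset L_2(P)$ be a linear space of functions on $\mathcal X$ of dimension at most $D$. The spaces need not be nested. Pointwise values are defined by fixing versions of the elements of a basis. Put $\operatorname{clip}(u)=\max(-1,\min(u,1))$ and

$$\widehat f_D\in\arg\min_{f\in S_D}P_n\ell_f\,,\qquad \widetilde f_D=\operatorname{clip}(\widehat f_D)\,,\qquad \widehat D\in\arg\min_{D\ge1}\Big(P_n\ell_{\widetilde f_D}+\operatorname{pen}_n(D)\Big).\tag{1}$$

Subtracting the loss of $f^*$ changes neither minimization, so this is the procedure of [1]. The penalty may depend on the data, and ties may be broken by any measurable rule.

### 2.2 Main result.

**Theorem 1.** *Assume that, for some $h_0>0$,*

$$\forall x\in\mathcal X,\qquad\Big|\eta(x)-\frac12\Big|\ge h_0\,.\tag{2}$$

*Let $K>1$, and assume that*

$$\forall D\ge1,\qquad\operatorname{pen}_n(D)\ge\frac{12K}{h_0}\,\frac{D\log n}{n}\,.\tag{3}$$

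*Then*

$$\mathbb E\big[L_h(\widetilde f_{\widehat D},f^*)\big]\le\frac K{K-1}\,\inf_{D\ge1}\Big(\inf_{f\in S_D}L_h(f,f^*)+\mathbb E[\operatorname{pen}_n(D)]\Big).\tag{4}$$

Three comments follow.

- The hypotheses are those of [1, Theorem 1], with $C_1=12$. The conclusion there has $2\mathbb E[\operatorname{pen}_n(D)]$ in place of $\mathbb E[\operatorname{pen}_n(D)]$, and an extra term $C_2K/(h_0n)$. It is therefore implied by (4).

- The key step is Lemma 2. If $\widehat\psi$ is chosen from a class bounded by $\frac12$ that has at most $N$ restrictions to any $2n$ points, then
$$\mathbb E\prod_{i=1}^n\big(1+\widehat\psi(Z_i)-P\widehat\psi\big)\le N\,.$$
A second order Taylor bound shows that such a product dominates the exponential we need to control.

- Clipped functions may have infinitely many restrictions to a finite set. However, each of them is an average of threshold classifiers, and the hinge loss is affine on $[-1,1]$. So it suffices to count sign patterns.

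## 3 Comparison with earlier arguments.

### 3.1 The original proof.

The proof in [1] starts from [2, Theorem 4.1], which rests on Talagrand's inequality and on localization. Applying it requires the fixed point of the local Rademacher average of a star-shaped hull. That average is bounded by Dudley's entropy integral. The entropy is bounded by the packing estimate for VC-subgraph classes [4, Theorem 9.4], which in turn requires the subgraph dimension of $\operatorname{clip}(S_D)$. The fixed point is then estimated and rescaled, and the resulting tail bounds are summed over $D$ and integrated.

None of these results is used below. Two elementary steps are shared with [1]: the variance bound (7), which is Lemma 7 there, and the comparison (8) of empirical risks. Both are proved again.

### 3.2 Later tools.

We know of no other published proof of the theorem, but several later techniques give fast rates with less machinery than [2].

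- Offset Rademacher averages [5] are combined with a shifted symmetrization in [6] to treat classes of classifiers under (2).
- In [7], margin bounds for such classes are deduced from the ratio inequalities of Vapnik and Chervonenkis.
- Exponential inequalities on a double sample are developed in [8].
- A uniform Bernstein inequality is proved by exchanges with a ghost sample in [9, Lemma 21]. It assumes a uniform entropy bound, so using it for $\operatorname{clip}(S_D)$ would still call for the packing estimate.
- A relative deviation inequality for VC-subgraph classes is proved in [10].

A proof built on these results would first establish a uniform deviation or moment inequality, and then adapt it to the clipped excess loss and to the choice of $D$. Here uniformity costs only the identity $\frac12(1+v)+\frac12(1-v)=1$. The margin condition is used under $P$, for one function at a time, and no empirical variance has to be controlled.

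## 4 Conclusion and discussion.

### 4.1 Relation to other work.

The simplification comes from combining Lemmas 2 and 3 with averaging over thresholds. The ingredients have the following antecedents.

Ghost samples and exchanges come from [3]. The calculation closest to Lemma 2 that we know is Portier's treatment [10] of sets containing no sample point, where each pattern likewise contributes at most one after an exact average over exchanges. The factors $1+\psi(Z_i)-\psi(Z_i')$ are those used by Shekhar and Ramdas [11] for two-sample testing by betting. Grünwald and Mehta [12] control excess risks through an expected product evaluated at the estimator, which they bound with Talagrand's inequality.

Rounding at a random threshold is a known device [13], as is the reduction of an empirical process to level sets [14]. The linearity of the hinge loss on $[-1,1]$ is exploited by Lecué [15]. Lemma 4 is a crude form of the classical count of cells in a hyperplane arrangement (see [16]). The weighted sum over models is standard [17].

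### 4.2 Ending remarks.

As in [1], the penalty depends on $h_0$ and contains a factor $\log n$. We have not tried to remove either feature.

# Appendix

## A Proof of Theorem 1.

Put $\kappa=1/h_0$, and note that (2) forces $\kappa\ge2$. Define

$$\theta=1-\frac1K\,,\qquad\lambda=\frac1{4\kappa K}\le\frac18\,,\qquad q(u)=2\lambda^2u^2-\lambda u\,,\qquad\Delta(\ell)=n\lambda\,(\theta P\ell-P_n\ell)\,.\tag{5}$$

On $[-2,2]$ we have $|q|\le8\lambda^2+2\lambda\le\frac38$.

### A.1 An exponential bound on one model.

**Lemma 2.** *Let $\Psi$ be a class of functions $\mathcal Z\to[-\frac12,\frac12]$ having at most $N$ distinct restrictions to any $2n$ points. Let $\widehat\psi\in\Psi$ depend on the sample, with $\widehat\psi(z)$ jointly measurable in the sample and $z$. Then*

$$\mathbb E\prod_{i=1}^n\big(1+\widehat\psi(Z_i)-P\widehat\psi\big)\le N\,.$$

*Proof.* Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put

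$$F=\prod_{i=1}^n\big(1+\widehat\psi(Z_i)-\widehat\psi(Z_i')\big).$$

Integrating out the $Z_i'$ shows that the quantity to be bounded equals $\mathbb EF$. For $\sigma\in\{-1,1\}^n$, let $F_\sigma$ be the value of $F$ after $Z_i$ and $Z_i'$ are exchanged for every $i$ with $\sigma_i=-1$, and $\widehat\psi$ is recomputed. Exchanges preserve the joint law, so $\mathbb EF_\sigma=\mathbb EF$.

Fix the $2n$ points. The vectors $(\psi(Z_i)-\psi(Z_i'))_{i\le n}$, $\psi\in\Psi$, form a set $V\subset[-1,1]^n$ with at most $N$ elements. Each $F_\sigma$ is one of the nonnegative numbers $\prod_i(1+\sigma_iv_i)$, $v\in V$, so it is at most their sum. Hence

$$\frac1{2^n}\sum_\sigma F_\sigma\le\sum_{v\in V}\prod_{i=1}^n\frac{(1+v_i)+(1-v_i)}2=|V|\le N\,.$$

Taking the expectation of the left-hand side gives $\mathbb EF\le N$. □

**Lemma 3.** *If $\ell:\mathcal Z\to[-2,2]$ satisfies $P\ell^2\le\kappa P\ell$, then for every sample*

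$$e^{\Delta(\ell)}\le\prod_{i=1}^n\big(1+q(\ell(Z_i))-Pq(\ell)\big).$$

*Proof.* We have $|\lambda(\theta P\ell-\ell)|\le\frac12$ and $(\theta P\ell-\ell)^2\le2P\ell^2+2\ell^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, at every point of $\mathcal Z$,

$$\begin{aligned}
e^{\lambda(\theta P\ell-\ell)}&\le1+\lambda(\theta P\ell-\ell)+2\lambda^2(P\ell^2+\ell^2)\\
&=1+q(\ell)-Pq(\ell)+4\lambda^2\,(P\ell^2-\kappa P\ell)\,.
\end{aligned}$$

Drop the last term, which is nonpositive, and multiply over the sample points. □

The next lemma is proved in section A.3.

**Lemma 4.** *If $a_1,\dots,a_m$ are affine functions on a real affine space of dimension at most $d$, then $(\operatorname{sign}a_1,\dots,\operatorname{sign}a_m)$ takes at most $(m+1)^d$ values.*

**Proposition 5.** *For every $D\ge1$, $\ \mathbb E\exp\Delta(\ell_{\widetilde f_D})\le(2n+1)^D$.*

*Proof.* For $g:\mathcal X\to[-1,1]$,

$$\ell_g(x,y)=y\big(f^*(x)-g(x)\big)=yf^*(x)\,|f^*(x)-g(x)|\,.\tag{6}$$

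Thus $|\ell_g|=|f^*-g|\le2$. Since $\mathbb E[Yf^*(X)\mid X]=|2\eta(X)-1|\ge2h_0$, we get

$$P\ell_g\ge2h_0\,P|\ell_g|\ge h_0\,P\ell_g^2\,,\tag{7}$$

so Lemma 3 applies to $\ell_g$.

Fix $t\in[-1,1]$ and put $g_t=\operatorname{sign}(\widehat f_D-t)$. For $f\in S_D$, the restriction of $q(\ell_{\operatorname{sign}(f-t)})$ to $2n$ given points $(x_j,y_j)$ is determined by the signs of the $2n$ affine functions $f\mapsto f(x_j)-t$. By Lemma 4 there are at most $(2n+1)^D$ such restrictions. Lemma 3, followed by Lemma 2 with $\widehat\psi=q(\ell_{g_t})$, gives

$$\mathbb E\exp\Delta(\ell_{g_t})\le(2n+1)^D.$$

Finally $\widetilde f_D=\frac12\int_{-1}^1g_t\,dt$, so (6) gives $\Delta(\ell_{\widetilde f_D})=\frac12\int_{-1}^1\Delta(\ell_{g_t})\,dt$. By convexity of the exponential and Fubini's theorem,

$$\mathbb E\exp\Delta(\ell_{\widetilde f_D})\le\frac12\int_{-1}^1\mathbb E\exp\Delta(\ell_{g_t})\,dt\le(2n+1)^D.\qquad\square$$

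### A.2 Selection of the dimension.

Fix $D$ with $\mathbb E[\operatorname{pen}_n(D)]<\infty$, and $f\in S_D$. Clipping does not increase the hinge loss, so (1) yields

$$P_n\ell_{\widetilde f_{\widehat D}}+\operatorname{pen}_n(\widehat D)\le P_n\ell_{\widetilde f_D}+\operatorname{pen}_n(D)\le P_n\ell_f+\operatorname{pen}_n(D)\,.\tag{8}$$

Condition (3) says that $n\lambda\operatorname{pen}_n(d)\ge3d\log n$ for all $d$. Therefore the integrable variable

$$U=n\lambda\Big(\theta P\ell_{\widetilde f_{\widehat D}}-P_n\ell_f-\operatorname{pen}_n(D)\Big)$$

satisfies $U\le\Delta(\ell_{\widetilde f_{\widehat D}})-3\widehat D\log n$. By Jensen's inequality, Proposition 5, and the bound $2n+1\le n^3/2$ for $n\ge3$,

$$e^{\mathbb EU}\le\mathbb Ee^U\le\sum_{d\ge1}n^{-3d}\,\mathbb E\exp\Delta(\ell_{\widetilde f_d})\le\sum_{d\ge1}2^{-d}=1\,.$$

Hence $\mathbb EU\le0$, that is,

$$\theta\,\mathbb E\big[L_h(\widetilde f_{\widehat D},f^*)\big]\le L_h(f,f^*)+\mathbb E[\operatorname{pen}_n(D)]\,.$$

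Dividing by $\theta$ and taking the infimum over $f$ and $D$ proves Theorem 1. □

### A.3 Proof of Lemma 4.

We use induction on $m$, for all $d$ at once. For $m=0$ there is one pattern. For $m\ge1$, the functions $a_1,\dots,a_{m-1}$ have at most $m^d$ sign patterns, and we are done if $a_m$ is constant.

Otherwise $H=\{a_m=0\}$ is an affine space of dimension at most $d-1$. The points realizing a given pattern of $a_1,\dots,a_{m-1}$ form a convex set. If $\operatorname{sign}a_m$ takes both values on this set, the set meets $H$. By the induction hypothesis on $H$, this happens for at most $m^{d-1}$ patterns. The total is thus at most $m^d+m^{d-1}\le(m+1)^d$. □

## B Additional material: general Lipschitz losses.

In [1], the main theorem is derived from a result for general losses, numbered Theorem 6 there. The same three lemmas give this result too, with rounding in place of averaging over thresholds.

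Let the labels lie in any space $\mathcal Y$. Let the loss $\gamma(u,y)$ be Lipschitz in $u$ with constant 1, the normalization used in the proofs of [1]. Fix a target $s^*:\mathcal X\to[-1,1]$. Redefine $\ell_f(x,y)=\gamma(f(x),y)-\gamma(s^*(x),y)$, and keep the definitions (1).

**Theorem 6.** *Let $K>1$ and $\kappa\ge2$. Assume that every $f\in\bigcup_DS_D$ satisfies $\ell_{\operatorname{clip}(f)}\le\ell_f$ and $P\ell_{\operatorname{clip}(f)}^2\le\kappa P\ell_{\operatorname{clip}(f)}$. If $\operatorname{pen}_n(D)\ge24\kappa KD\log n/n$ for all $D$, then*

$$\mathbb E\big[P\ell_{\widetilde f_{\widehat D}}\big]\le\frac K{K-1}\,\inf_{D\ge1}\Big(\inf_{f\in S_D}P\ell_f+\mathbb E[\operatorname{pen}_n(D)]\Big).$$

The variance condition for some $\kappa>0$ implies the same condition for $\kappa\vee2$. Moreover $\kappa\vee2$ is at most the factor $(\kappa\vee10)^2/\kappa$ in the penalty of [1]. Requiring $\kappa\ge2$ therefore loses nothing.

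*Proof.* Keep the notation (5), and round $\widetilde f_D$ up to the grid of mesh $1/n$:

$$\bar f_D=-1+\frac1n\sum_{k=-n}^{n-1}\mathbf 1_{\{\widehat f_D>k/n\}}\,.$$

Then $|\bar f_D|\le1$ and $|\bar f_D-\widetilde f_D|\le1/n$, so the excess losses of both functions lie in $[-2,2]$. Put $\psi=q(\ell_{\widetilde f_D})$ and $\bar\psi=q(\ell_{\bar f_D})$. On $[-2,2]$ we have $|q'|\le\frac14$ and $|q|\le\frac38$. Hence $|\psi-\bar\psi|\le\frac1{4n}$ and $1+\bar\psi-P\bar\psi\ge\frac14$, which gives

$$0\le1+\psi-P\psi\le\Big(1+\frac2n\Big)\big(1+\bar\psi-P\bar\psi\big).$$

The restriction of $\bar\psi$ to $2n$ points is determined by the signs, at $f=\widehat f_D$, of the $4n^2$ affine functions $f\mapsto f(x_j)-k/n$. Applying Lemma 3 to $\ell_{\widetilde f_D}$, and Lemmas 2 and 4 to $\bar\psi$, we obtain for $n\ge3$

$$\mathbb E\exp\Delta(\ell_{\widetilde f_D})\le e^2(4n^2+1)^D\le(n^6/2)^D.$$

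Now $n\lambda\operatorname{pen}_n(d)\ge6d\log n$, so section A.2 applies with exponent 6 in place of 3. In that argument we may assume $\ell_f$ integrable, since $\ell_f\ge-2$ and functions with $P\ell_f=\infty$ do not affect the infimum. □

## References

[1] L. Zwald and G. Blanchard, "Finite dimensional projection for classification and statistical learning," manuscript of September 26, 2006, whose numbering is used here. Journal version: *IEEE Transactions on Information Theory*, vol. 54, 2008.

[2] P. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Annals of Statistics*, vol. 33, no. 4, pp. 1497–1537, 2005.

[3] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, vol. 16, pp. 264–280, 1971.

[4] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

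[5] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," in *Conference on Learning Theory*, 2015.

[6] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: beyond local Rademacher complexities," arXiv:1606.00922, 2016.

[7] O. Bousquet and N. Zhivotovskiy, "Fast classification rates without standard margin assumptions," arXiv:1910.12756, 2019.

[8] P. Grünwald, T. Steinke, and L. Zakynthinou, "PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes," in *Conference on Learning Theory*, 2021.

[9] Y. Li, H. Han, and K.-S. Jun, "Sign betting for misspecified regression: variance adaptivity and optimal approximation," arXiv:2610.20903, 2026.

[10] F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719, 2026.

[11] S. Shekhar and A. Ramdas, "Nonparametric two-sample testing by betting," arXiv:2112.09162, 2021.

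[12] P. Grünwald and N. Mehta, "A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity," arXiv:1710.07732, 2017.

[13] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically learning halfspaces," *SIAM Journal on Computing*, vol. 37, no. 6, pp. 1777–1805, 2008.

[14] Y. Baraud, "Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class," arXiv:1411.5571, 2014.

[15] G. Lecué, "Optimal rates of aggregation in classification under low noise assumption," *Bernoulli*, vol. 13, no. 4, pp. 1000–1022, 2007.

[16] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Transactions on Electronic Computers*, vol. EC-14, pp. 326–334, 1965.

[17] A. Barron, L. Birgé, and P. Massart, "Risk bounds for model selection via penalization," *Probability Theory and Related Fields*, vol. 113, pp. 301–413, 1999.
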